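# The Limits of Path-Complete Control: Best Bounds, a Converse Theorem, and the Size of Reachability Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ninite, Banse, Berger and Jungers bound the value function of an arbitrarily switched system using $N$ functions that satisfy graph-based Bellman inequalities. The functions are combined through a *reachability graph*. This paper shows how far that construction can be improved.

First, we find the best bound that depends only on the pattern of inequalities and on the $N$ function values at the current state. For nonlinear systems, it is their min–max formula on the best reachability graph. For linear systems with quadratic cost and unrestricted templates, it is the squared value of a randomized game, which can be smaller by a factor doubly exponential in $N$.

Second, for linear systems with at least $2^N-1$ inputs, a pattern of quadratic inequalities guarantees a finite optimal cost if and only if it supports a reachability graph. This equivalence fails with at most $\binom{N}{\lfloor N/2\rfloor}-2$ inputs. Deciding whether such a graph exists is EXPTIME-complete.

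Third, $\binom{N}{\lfloor N/2\rfloor}$ local policies always suffice in their construction, and this number is exact. For each $N\ge3$, we give a four-mode linear system of dimension $2N+1$ that is certified by $N$ quadratic functions, but cannot be stabilized by switching among fewer linear gains.

## 1 Introduction

Controllers for uncertain systems are often designed together with a certificate of their performance. When the certificate belongs to a prescribed family, one would like to know what the family leaves out and how large its members must be.

In this paper, we study these questions for arbitrarily switched systems
$$x_{k+1}=f_{i_k}(x_k,u_k),\qquad i_k\in\{1,\dots,M\},$$
where the input is chosen before the mode is known. The framework of [1] attaches a function $V_\alpha$ to each of the $N$ nodes of a labeled graph, and a local policy to certain *sets* of nodes. If these sets form a reachability graph, a min–max combination of the $V_\alpha$ bounds the optimal worst-case cost [1, Theorem 1].

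That theorem raises three questions. Is the min–max formula the best way to combine the functions? Is a reachability graph needed at all? Can a small one always be used?

**Contributions.** We call a graph together with a family of sets of nodes a *scheme* (Definition 1). Our results are as follows.

- We determine the best bound that can be deduced from a scheme and the numbers $V_\alpha(x)$, with no restriction on the template (Theorem 1). The min–max formula is optimal for nonlinear systems. For linear systems with quadratic cost, the optimal formula comes from averaging the local policies. The improvement can be doubly exponential in $N$ (Proposition 1).
- We prove a converse of [1, Theorem 1]. If a scheme supports no reachability graph, then some unstabilizable linear system with $2^N-1$ inputs satisfies its inequalities, with quadratic functions and linear gains (Theorem 2). This number of inputs is optimal up to a factor $O(\sqrt N)$ (Proposition 2).
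- We show that recognizing the schemes that support a reachability graph is EXPTIME-complete, already for two modes and two local policies (Theorem 3).
- We show that the worst-case number of linear gains needed by a certificate of [1] with $N\ge3$ quadratic functions is exactly $\binom{N}{\lfloor N/2\rfloor}$ (Theorem 4). The lower bound holds for every controller that switches among linear gains, so changing the graph or the template does not avoid it.

**Related work.** Path-complete Lyapunov functions were introduced in [2]. The closest result to ours is due to Jungers, Ahmadi, Parrilo and Roozbehani [3]. For systems *without inputs*, they prove that quadratic Lyapunov inequalities imply stability exactly when their graph is path-complete, and that this property is PSPACE-complete. We borrow their acyclic product graph and their reset symbol. Their counterexample repeats a single word, whereas ours must defeat every feedback controller. The min–max formula goes back to the observer graph of [4].

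For systems with inputs, complete graphs were used in [5, 6]. Alves Lima, Della Rossa and Girard [7] show that every stabilizable linear system has a certificate on some complete graph. Their converse concerns the existence of a certificate for a given system, while ours concerns the validity of a given scheme. They also show, by superposing controllers, that memory is not needed for stabilization [8]. Our averaging argument uses the same superposition principle.

It is known that one linear gain may be insufficient [9], and that the complexity of Lyapunov functions is unbounded in fixed dimension [10]. We know of no earlier lower bound on the number of gains in terms of the number of certifying functions. Games on subsets and their representation by antichains are standard in automata theory [11]. The existence of an input shared by several Lyapunov functions is studied in [12], and Helly's theorem is a standard tool for such questions.

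**Outline.** Section 2 states the problem and Section 3 gives two lemmas. Section 4 identifies the best bounds. Sections 5 and 6 treat the necessity and the size of reachability graphs.

**Notation.** We write $\langle M\rangle=\{1,\dots,M\}$. The Euclidean norm is $|\cdot|$, the all-ones vector is $\mathbf 1$, and the indicator vector of a set $T$ is $\mathbf 1_T$. A minimum over the empty set equals $+\infty$.

## 2 Problem statement

Consider the system
$$x_{k+1}=f_{\sigma(k)}(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\quad \sigma(k)\in\langle M\rangle, \tag{1}$$
with a stage cost $c(x,u)\ge0$. For a policy $\phi:\mathbb R^n\to\mathbb R^m$, let
$$J^\phi(x_0)=\sup_\sigma\sum_{k\ge0}c(x_k,\phi(x_k)),\qquad J^\star(x_0)=\inf_\phi J^\phi(x_0).$$
More generally, a *controller* chooses $u_k$ from $x_0,\dots,x_k$ and $\sigma(0),\dots,\sigma(k-1)$.

The system is *linear-quadratic* (LQ) if each $f_i$ is linear and $c(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.

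**Definition 1 (Scheme).** A *scheme* is a pair $\Sigma=(\mathcal G,\mathcal A)$. Here $\mathcal G=(\mathcal S,\mathcal E)$ is a graph with $N\ge1$ nodes and edges $\mathcal E\subseteq\mathcal S\times\mathcal S\times\langle M\rangle$, and $\mathcal A$ is a nonempty family of subsets of $\mathcal S$. A *solution* consists of functions $V_\alpha:\mathbb R^n\to\mathbb R_{\ge0}$ and $\pi_A:\mathbb R^n\to\mathbb R^m$ such that
$$V_\alpha(x)\ge c(x,\pi_A(x))+V_\beta\big(f_i(x,\pi_A(x))\big) \tag{2}$$
for all $x$, all $A\in\mathcal A$, and all $(\alpha,\beta,i)\in\mathcal E$ with $\alpha\in A$. The solution is *quadratic* if $V_\alpha(x)=x^\top P_\alpha x$ and $\pi_A(x)=K_Ax$.

**Definition 2 (Reachability graph [1]).** A *reachability graph* $\mathcal H$ of $\mathcal G$ is a nonempty labeled graph whose nodes are nonempty subsets of $\mathcal S$, such that:

1. every node has an outgoing edge with each label;
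2. for every edge $(A,B,i)$ of $\mathcal H$ and every $\beta\in B$, some $\alpha\in A$ satisfies $(\alpha,\beta,i)\in\mathcal E$.

We say that $\Sigma$ *supports* $\mathcal H$ if every node of $\mathcal H$ is contained in a member of $\mathcal A$.

The setting of [1] is the case where $\mathcal A$ equals the node set $\mathcal S_{\mathcal H}$. If $\Sigma$ supports $\mathcal H$, each node of $\mathcal H$ can use the local policy of a set containing it. Then [1, Theorem 1] states that every solution satisfies
$$J^\star(x)\le J^\phi(x)\le\min_{A\in\mathcal S_{\mathcal H}}\max_{\alpha\in A}V_\alpha(x), \tag{3}$$
where $\phi$ applies the local policy of a minimizing node.

**Definition 3 (Soundness).** A scheme is *sound for $m$ inputs* if $J^\star$ is finite everywhere for every LQ system with $m$ inputs, of any state dimension, that admits a quadratic solution.

Our goal is to determine when (3) can be improved, which schemes are sound, and how many nodes $\mathcal H$ needs.

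## 3 Preliminaries

### 3.1 A game on sets of nodes

For $T\subseteq\mathcal S$, let
$$\operatorname{post}_i(T)=\{\beta:(\alpha,\beta,i)\in\mathcal E\text{ for some }\alpha\in T\}.$$
In one round of the game, the controller picks $A\in\mathcal A$, the adversary then picks $i\in\langle M\rangle$, and $T$ is replaced by $\operatorname{post}_i(T\cap A)$. The adversary tries to reach the empty set. Define
$$\mathcal L_0=\{\emptyset\},\qquad \mathcal L_{t+1}=\{T:\ \forall A\in\mathcal A\ \ \exists i,\ \operatorname{post}_i(T\cap A)\in\mathcal L_t\}.$$
These families increase with $t$ and are closed under taking subsets.

A set is *losing* if it belongs to some $\mathcal L_t$, and *winning* otherwise. The *rank* of a losing set is the least such $t$. It is smaller than $2^N$.

**Lemma 1.** *A set is winning if and only if it contains a node of a reachability graph supported by $\Sigma$. In particular, $\Sigma$ supports a reachability graph if and only if $\mathcal S$ is winning.*

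*Proof.* Suppose that $T$ contains a node $B$ of a supported graph. If the controller picks $A\supseteq B$, the next set again contains a node, whatever the mode. Hence the set never becomes empty.

Conversely, for each winning $T$, choose $A_T\in\mathcal A$ such that all the sets $T_i=\operatorname{post}_i(T\cap A_T)$ are winning. The sets $T\cap A_T$ are nonempty. With the edges $(T\cap A_T,\ T_i\cap A_{T_i},\ i)$, they form a supported reachability graph. ∎

A *play* of length $t$ is a sequence $h=(A_0,i_0,\dots,A_{t-1},i_{t-1})$. Its mode word is $w(h)=i_0\cdots i_{t-1}$. A node $\alpha$ *survives* $h$ if there are nodes $\alpha_0=\alpha,\alpha_1,\dots,\alpha_t$ with $\alpha_k\in A_k$ and $(\alpha_k,\alpha_{k+1},i_k)\in\mathcal E$ for all $k<t$.

Given local policies, define
$$C_h(x_0)=\sum_{k<t}c(x_k,\pi_{A_k}(x_k)),\qquad x_{k+1}=f_{i_k}(x_k,\pi_{A_k}(x_k)).$$
Summing (2) along the path gives
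$$C_h(x)\le V_\alpha(x)\quad\text{whenever $\alpha$ survives $h$.} \tag{4}$$
Conversely, the functions
$$V_\alpha(x)=\sup\{C_h(x):\alpha\text{ survives }h\} \tag{5}$$
satisfy (2) whenever they are finite. This follows by prepending one round to a play survived by $\beta$.

A *strategy* $s$ of length $t$ assigns a member of $\mathcal A$ to every mode word of length less than $t$. Together with $w\in\langle M\rangle^t$, it determines a play $h(s,w)$. By induction on $t$, we have $T\in\mathcal L_t$ if and only if, for every such $s$, there is a $w$ for which no node of $T$ survives $h(s,w)$.

### 3.2 Finite-horizon value functions

Let $J_t(x)$ be the least worst-case cost over $t$ steps among all controllers. The next fact is standard in dynamic programming. We include its short proof.

**Lemma 2.** *For an LQ system, $J^\star=\sup_tJ_t$.*

*Proof.* We have $J_0=0$ and
$$J_{t+1}(x)=\min_u\Big[c(x,u)+\max_iJ_t(f_i(x,u))\Big].$$
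Thus the $J_t$ are finite, convex and continuous. They increase to some $J_\infty\le J^\star$.

If $J_\infty(x)<\infty$, the sets $\{u:c(x,u)+\max_iJ_t(f_i(x,u))\le J_\infty(x)\}$ are nonempty, compact and nested. Choose $\phi(x)$ in their intersection. Then $c(x,\phi(x))+J_\infty(f_i(x,\phi(x)))\le J_\infty(x)$ for all $i$. Summing along trajectories gives $J^\phi(x)\le J_\infty(x)$. ∎

## 4 Deriving the best upper bounds on the value function

In this section, we fix a scheme and a vector $v\in\mathbb R_{>0}^{\mathcal S}$. We ask how large $J^\star(x_0)$ can be when a solution satisfies $V_\alpha(x_0)=v_\alpha$ for all $\alpha$.

Define the payoff of a play by
$$g_v(h)=\min\{\sqrt{v_\alpha}:\alpha\text{ survives }h\}.$$
By Lemma 1, the smallest bound of the form (3) is
$$\Phi(v)=\min_{T\text{ winning}}\max_{\alpha\in T}v_\alpha=\sup_t\ \min_s\ \max_w\ g_v(h(s,w))^2, \tag{6}$$
where $s$ and $w$ have length $t$. The two expressions agree because each is at most $\gamma$ exactly when $\{\alpha:v_\alpha\le\gamma\}$ is winning.

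Now draw the strategy from a distribution $\nu$, and let the adversary choose its word without seeing the outcome:
$$\Psi(v)=\sup_t\Big(\inf_\nu\ \max_w\ \mathbb E_{s\sim\nu}\,g_v(h(s,w))\Big)^2. \tag{7}$$

**Theorem 1.** *Consider the supremum of $J^\star(x_0)$ over systems of all dimensions, states $x_0$, and solutions of $\Sigma$ with $V_\alpha(x_0)=v_\alpha$ for all $\alpha$.*

*(i) Over all systems (1) and costs $c\ge0$, the supremum equals $\Phi(v)$.*

*(ii) Over LQ systems, the supremum equals $\Psi(v)$. It is unchanged if the local policies must be linear and each $V_\alpha$ must be a maximum of finitely many quadratic forms.*

*Proof.* **Upper bounds.** For (i), apply (3) and Lemma 1.

For (ii), fix $t$ and $\nu$. Let $(x_k^{s,w},u_k^{s,w})$ be the trajectory from $x_0$ generated by the play $h(s,w)$. The averaged input $\mathbb E_s u_k^{s,w}$ depends only on the first $k$ letters of $w$, so it defines a controller. By linearity, this controller produces the states $\mathbb E_sx_k^{s,w}$.

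The square root of the cost is a norm on state–input sequences. By the triangle inequality and (4), the cost of this controller under $w$ is at most $(\mathbb E_sg_v(h(s,w)))^2$. Hence $J_t(x_0)\le\Psi(v)$ for all $t$, and Lemma 2 applies.

**Truncation.** For the lower bounds, fix $t\ge1$ and $\Lambda>0$. On plays of length $t$, let $g=\min(g_v,\Lambda)$.

As $\Lambda\to\infty$, the horizon-$t$ values in (6) and (7) computed with $g$ tend to those computed with $g_v$. For (6) this is immediate. For (7), take a convergent subsequence of optimal distributions. At every fixed truncation level, its limit has worst-case payoff at most the limit of the truncated values. Monotone convergence then gives the claim. It therefore suffices to approach the truncated values.

**Lower bound in (i).** Identify the plays of length at most $t$ with distinct nonzero real numbers, and fix a surjection $u\mapsto A(u)$ from $\mathbb R$ onto $\mathcal A$. Set $f_i(h,u)=(h,A(u),i)$ if $h$ has length less than $t$, and send all other states to $0$. The cost is $g(h)^2$ at plays of length $t$ and zero elsewhere. Let $\pi_A$ be a constant input $u$ with $A(u)=A$.

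At the empty play $x_0$, we have $J^\star(x_0)=\min_s\max_wg(h(s,w))^2$. The functions (5) form a solution with $V_\alpha(x_0)\le v_\alpha$. No state is mapped to $x_0$, so we may raise $V_\alpha(x_0)$ to $v_\alpha$.

**Lower bound in (ii).** A linear system allows the controller to combine local policies with weights of either sign. We build a system in which all such combinations give the same average output.

Fix a distribution $\mu$ on $\langle M\rangle^t$ with full support. Define positive numbers by backward induction:
$$Y(h)=\mu(w(h))\,g(h)\quad(\text{length }t),\qquad Y(h)=\min_A\sum_iY(h,A,i)\quad(\text{length}<t).$$
At the empty play, this gives
$$Y_0=\min_s\sum_w\mu(w)\,g(h(s,w)).$$
By von Neumann's minimax theorem and continuity in $\mu$, we can make $Y_0^2$ arbitrarily close to the truncated horizon-$t$ value in (7). Put
$$\theta(h,A)=\frac{Y(h)}{\sum_iY(h,A,i)}\in(0,1].$$

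The state space has an orthonormal basis with one vector $e_h$ for each play of length less than $t$, and one vector $o_w$ for each $w\in\langle M\rangle^t$. For a play of length $t$, write $e_h=g(h)o_{w(h)}$. Define linear maps by
$$F_{i,A}\,e_h=\theta(h,A)\,e_{(h,A,i)}\quad(\text{length}<t),\qquad F_{i,A}\,o_w=0.$$
Fix $A^\circ\in\mathcal A$. The input is $u=(u_A)_{A\in\mathcal A}$ with $u_A\in\mathbb R^n$, and the dynamics are
$$f_i(x,u)=F_{i,A^\circ}x+\sum_A(F_{i,A}-F_{i,A^\circ})u_A.$$
The local policy $\pi_A$ sets $u_A=x$ and the other components to zero. Thus $f_i(x,\pi_A(x))=F_{i,A}x$.

Let $x_0$ be the basis vector of the empty play, and let $O$ be the orthogonal projection onto the span of the $o_w$. For $\eta>0$, take
$$c(x,u)=|Ox|^2+\eta(|x|^2+|u|^2).$$

We first bound $J^\star(x_0)$ from below. For a word $w$ of length less than $t$, let $\ell_w(x)=\sum_{h:\,w(h)=w}Y(h)\,e_h^\top x$. For a word of length $t$, let $\ell_w(x)=\mu(w)\,o_w^\top x$. In both cases, $\ell_w(e_h)$ equals $Y(h)$ if $w(h)=w$, and zero otherwise.

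For $w$ of length less than $t$, the choice of $\theta$ gives $\sum_i\ell_{wi}\circ F_{i,A}=\ell_w$ for *every* $A$. Therefore
$$\sum_i\ell_{wi}(f_i(x,u))=\ell_w(x)\qquad\text{for all }x,u.$$
Take any policy, and let $x^w$ be the state reached from $x_0$ under $w$. Iterating this identity yields
$$\sum_{w\in\langle M\rangle^t}\mu(w)\,o_w^\top x^w=Y_0.$$
Some word thus has $o_w^\top x^w\ge Y_0$, so $J^\star(x_0)\ge Y_0^2$.

Finally, define $V_\alpha$ by (5). Every product of $t+1$ maps $F_{i,A}$ vanishes, so $V_\alpha$ is a maximum of finitely many quadratic forms. Along a play from $x_0$, the term $|Ox_k|^2$ vanishes except at $k=t$. There it is at most $g(h)^2$, where $h$ is the prefix of length $t$. If $\alpha$ survives the play, then $g(h)^2\le v_\alpha$.

It follows that $V_\alpha(x_0)\le(1+C\eta)v_\alpha$, with $C$ independent of $\eta$. Divide $c$ and all the $V_\alpha$ by $1+C\eta$. Then add a nonnegative multiple of $(x_0^\top x)^2$ to each $V_\alpha$ to obtain $V_\alpha(x_0)=v_\alpha$. This preserves (2), because $x_0^\top f_i(x,u)=0$. Letting $\eta\to0$ completes the proof. ∎

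The bound $\Psi$ applies to $J^\star$, and need not apply to the particular policy $\phi$ in (3). The next result measures how much it can improve on $\Phi$.

**Proposition 1.** *Every scheme satisfies $\Psi\le\Phi\le M^{2^{N+1}}\Psi$. For every $d\ge1$, there are a scheme with $N=2d+1$ and $M=2d$, and a vector $v$, such that*
$$\Phi(v)=1,\qquad\Psi(v)\le4^{\,2-2^d}.$$
*In this scheme, $\mathcal A$ is the node set of a two-node reachability graph.*

*Proof.* Deterministic strategies give $\Psi\le\Phi$. If $0<\gamma<\Phi(v)$, then $\{\alpha:v_\alpha\le\gamma\}\in\mathcal L_t$ for $t=2^N$. Every strategy of length $t$ therefore satisfies $\sum_wg_v(h(s,w))\ge\sqrt\gamma$. Averaging over $s$ gives $\Psi(v)\ge M^{-2t}\gamma$.

The example is a binary counter. Its nodes are $\star$ and the pairs $(l,a)\in\langle d\rangle\times\{0,1\}$. Its modes are the pairs $(j,b)\in\langle d\rangle\times\{0,1\}$. The edges with label $(j,b)$ go:

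- from $\star$ to every node;
- from $(l,a)$ to $\star$, if $a\ne b$ or $l<j$;
- from $(l,b)$ to $(l,0)$ and $(l,1)$, if $l>j$;
- from $(j,b)$ to every $(l,a)$ with $l<j$.

Let $\mathcal A=\{A_0,A_1\}$, where $A_a=\{\star\}\cup(\langle d\rangle\times\{a\})$. These two sets form a reachability graph, and $\star$ survives every play. Put $L=2^d-1$, $v_\star=1$, and $v_\alpha=4^{-L}$ for $\alpha\ne\star$.

Suppose that the current set is $Z\times\{0,1\}$ with $Z\ne\emptyset$, and that $A_a$ and $(j,b)$ are played. If $a\ne b$ or $j>\min Z$, the next set contains $\star$. Otherwise it has the same form. In that case, the counter $\sum_{l\in Z}2^{l-1}$ drops by one if $j=\min Z$, and is unchanged if $j<\min Z$.

An adversary who knows $a$ can thus empty $\mathcal S\setminus\{\star\}$, so $\Phi(v)=1$. However, emptying this set requires $a=b$ in each of the first $L$ rounds. If the bits $a$ are independent and uniform, this has probability at most $2^{-L}$ for every fixed word. The expected payoff is then at most $2^{-L}+2^{-L}$, which gives $\Psi(v)\le4^{1-L}$. ∎

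## 5 Necessity of reachability graphs in the LQR setting

We now restrict to quadratic solutions, which are the ones computed in [1, Section 5].

### 5.1 A converse theorem

The following result extends [3, Theorem 3] to systems with inputs.

**Theorem 2.** *Suppose that $\Sigma$ supports no reachability graph. Then there is an LQ system with $n=2^N$ and $m=2^N-1$ such that:*

*(i) $\Sigma$ has a quadratic solution with diagonal matrices $P_\alpha\succ0$;*

*(ii) from some initial state, every controller has an unbounded trajectory.*

*Consequently, for $m\ge2^N-1$, a scheme is sound for $m$ inputs if and only if it supports a reachability graph.*

*Proof.* By Lemma 1, every subset of $\mathcal S$ is losing. For $U\subseteq\mathcal S$, choose a mode $\iota(U)$ that minimizes the rank of $\operatorname{post}_i(U)$.

Let $U^+=\operatorname{post}_{\iota(U)}(U)$ if this set is nonempty. Otherwise let $U^+=\mathcal S$, and call the step a *restart*. By the definition of rank, each step $T\mapsto(T\cap A)^+$ with $A\in\mathcal A$ is either a restart or lowers the rank.

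**The system.** Index the standard basis of $\mathbb R^n$ by the subsets of $\mathcal S$. Let $E$ be an $n\times(n-1)$ matrix with range $\mathbf 1^\perp$. Take identity cost matrices and
$$f_i(x,u)=D_i(x+Eu),\qquad D_ie_U=\begin{cases}2M\,e_{U^+}&\text{if }i=\iota(U),\\0&\text{otherwise.}\end{cases}$$
For every input,
$$\sum_i\mathbf 1^\top f_i(x,u)=2M\,\mathbf 1^\top x.$$
If $\mathbf 1^\top x>0$, some mode therefore at least doubles this quantity. This proves (ii).

**The solution.** Define $K_A$ by $EK_Ae_T=e_{T\cap A}-e_T$. Then $f_i(e_T,K_Ae_T)=D_ie_{T\cap A}$.

Form an auxiliary graph on the pairs $(\alpha,T)$, with an arc
$$(\alpha,T)\to(\beta,(T\cap A)^+)$$
whenever $\alpha\in A\in\mathcal A$ and $(\alpha,\beta,\iota(T\cap A))\in\mathcal E$.

This graph is acyclic. Indeed, a cycle would contain a restart, and a restart ends at a pair with $\alpha\in T$. Any arc leaving such a pair has $\beta\in\operatorname{post}_{\iota(T\cap A)}(T\cap A)$. That arc is therefore not a restart, and it ends at another pair of the same kind. The cycle could never return to its restart.

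Let $d(\alpha,T)$ be the length of the longest path from $(\alpha,T)$, and set
$$V_\alpha(x)=\sum_T(8nM^2)^{d(\alpha,T)}x_T^2.$$
For $(\alpha,\beta,i)\in\mathcal E$ with $\alpha\in A$, the Cauchy–Schwarz inequality gives
$$V_\beta(f_i(x,K_Ax))\le n\sum_Tx_T^2\,V_\beta(D_ie_{T\cap A})\le\tfrac12V_\alpha(x).$$
The last step holds because each nonzero term corresponds to an arc, along which $d$ decreases. Multiplying all the $V_\alpha$ by a large constant yields (2), and proves (i).

The final statement follows from (3), and from adding inputs that have no effect. ∎

### 5.2 Systems with fewer inputs

Exponentially many inputs are needed in Theorem 2. We use Helly's theorem: a finite family of at least $m+1$ convex sets in $\mathbb R^m$ has a common point if every $m+1$ of them do.

**Proposition 2.** *There are schemes that support no reachability graph and have the following properties.*

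*(i) For each $N\ge3$, one with $N$ nodes and $b=\binom N{\lfloor N/2\rfloor}$ modes is sound for every $m\le b-2$.*

*(ii) For each $d\ge2$, one with $4d+1$ nodes and three modes is sound for every $m\le2^d-2$.*

*Proof.* (i) Let $\mathcal A=\{A_1,\dots,A_b\}$ consist of all subsets of size $\lfloor N/2\rfloor$. Let $(\alpha,\beta,i)$ be an edge exactly when $\alpha\notin A_i$. The adversary answers $A_i$ with mode $i$, so $\mathcal S$ is losing.

Given a quadratic solution, let $W=\max_\alpha V_\alpha$. For each state $x$, the sets
$$U_i=\{u:c(x,u)+W(f_i(x,u))\le W(x)\}$$
are convex. If $j\ne i$, applying (2) at a node of $A_j\setminus A_i$ shows that $K_{A_j}x\in U_i$.

Any $b-1$ of the sets $U_i$ therefore meet. By Helly's theorem, they all contain a point $\phi(x)$. Summing along trajectories gives $J^\phi\le W$.

(ii) The nodes are $\star$ and the triples $(j,p,e)\in\langle d\rangle\times\{1,2\}\times\{0,1\}$. Let $\mathcal S_0$ be the set of triples with $e=0$. For $i\in\{1,2\}$, the edges with label $i$ are
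$$(j,p,e)\to(j-1,p,1)\ \ (j\ge2),\qquad(1,i,e)\to\star,\qquad\star\to\star.$$
Mode 3 leads from every node to every node of $\mathcal S_0$. The family $\mathcal A$ consists of $D=\mathcal S\setminus\mathcal S_0$ and the sets
$$A_a=\{(j,a_j,0):j\in\langle d\rangle\},\qquad a\in\{1,2\}^d.$$

Suppose that the controller starts from $\mathcal S_0$, plays $A_a$, and then plays $D$ repeatedly. A word over $\{1,2\}$ empties the set exactly when it begins with the complement $\bar a$ of $a$. Playing $D$ first, or a set other than $D$ later, empties the set at once. Thus $\mathcal S_0$ is losing. Because of mode 3, so is $\mathcal S$.

Given a quadratic solution, let $W=\max_{\alpha\in\mathcal S_0}V_\alpha$. A *block* is a word over $\{1,2\}$ followed by the letter 3. During a block starting at $x$, apply an input $u$ first and the gain $K_D$ afterwards. For $w\in\{1,2\}^d$, let $U_w$ be the set of $u$ such that
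$$\text{cost of the block}+W(\text{final state})\le W(x)$$
for all blocks that begin with $w$ or have length at most $d$.

Each $U_w$ is convex. Summing (2) along a surviving path shows that it contains $K_{A_a}x$ whenever $\bar a\ne w$. Any $2^d-1$ of these sets thus meet, and Helly's theorem gives one input that works for all blocks.

Use such an input at the start of every block. An unfinished block can always be completed, so every finite-horizon cost is at most $W(x_0)$. Lemma 2 gives $J^\star\le W$. ∎

### 5.3 Recognizing sound schemes

Without inputs, recognizing valid Lyapunov inequalities is PSPACE-complete [3, Theorem 4]. A choice between two local policies leads to the following result, proved in Appendix A.

**Theorem 3.** *Deciding whether a scheme supports a reachability graph, or equivalently whether it is sound for every number of inputs, is EXPTIME-complete. This holds even when $M=2$ and $|\mathcal A|=2$.*

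By the time hierarchy theorem, this problem has no polynomial-time algorithm.

## 6 The size of reachability graphs and the number of gains

The synthesis procedure of [1] optimizes one gain for each node of the reachability graph. We now determine how many gains are needed in the worst case.

**Theorem 4.**

*(i) Every reachability graph of an $N$-node graph can be replaced by one that uses at most $\binom N{\lfloor N/2\rfloor}$ of its nodes and gives the same min–max bound in (3).*

*(ii) Let $1\le m\le N-2$. There is an LQ system with four modes, $2N+1$ states and $m$ inputs that has the following two properties.*

- *It admits a quadratic solution on an $N$-node graph, with $\mathcal A$ the node set of a reachability graph.*
- *Every controller that selects $u_k$ from $\{Kx_k:K\in\mathcal K\}$, for a fixed set $\mathcal K$ of fewer than $\binom Nm$ matrices, has an unbounded trajectory.*

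*The system matrices have rational entries of $O(N\log N)$ bits.*

In the system below, the state encodes an $m$-subset of $\langle N\rangle$. The input must supply a polynomial that nearly vanishes on this subset. The adversary can check the answer, and an error amplifies the state at first order in a small parameter $\varepsilon$. The certificate needs only a damping of order $\varepsilon^2$.

*Proof.* (i) Keep the inclusion-minimal nodes. Redirect each edge leaving such a node to a minimal node contained in its target. Definition 2 still holds, and the minimum in (3) is unchanged. The remaining nodes form an antichain, so Sperner's theorem bounds their number by $\binom N{\lfloor N/2\rfloor}$.

(ii) **The system.** Put $T_0=\langle m\rangle$ and $d=N-m$. Complements are taken in $\langle N\rangle$. Set
$$L=2^N+N^3,\quad\theta=1-\frac1{2L},\quad\eta=\frac1{8LN^N},\quad\varepsilon=\frac\eta{2LN^2},\quad\rho=\frac1{1+N^2\varepsilon^2}.$$
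Let $\tau_1$ be the transposition $(N-1\ \ N)$, and let $\tau_2$ be the cycle $j\mapsto j+1$ modulo $N$. Their permutation matrices are defined by $\Pi_ie_j=e_{\tau_i(j)}$.

The state is $x=(z,y,r)\in\mathbb R^N\times\mathbb R\times\mathbb R^N$. Define
$$q_{y,u}(t)=yt^m+\sum_{l=1}^mu_lt^{l-1},\qquad\lambda(x)=\frac1d\sum_{j>m}z_j+\varepsilon r_1,\qquad\bar x=(\mathbf 1_{T_0^c},1,0).$$
The cost matrices are identities, and $f_i=\rho\hat f_i$, where
$$\begin{aligned}
\hat f_1(x,u)&=(\Pi_1z,\ \theta y,\ -\Pi_1r),\\
\hat f_2(x,u)&=(\Pi_2z,\ y,\ \Pi_2r),\\
\hat f_3(x,u)&=\big(z,\ 0,\ (q_{y,u}(j/N))_{j\in\langle N\rangle}\big),\\
\hat f_4(x,u)&=\lambda(x)\,\bar x.
\end{aligned}$$
All four maps are linear and have entries of the stated size. The input acts only in mode 3.

**The certificate.** Let $\mathcal S=\langle N\rangle$. Every node $\alpha$ has the edges
$$(\alpha,\tau_1(\alpha),1),\qquad(\alpha,\tau_2(\alpha),2),\qquad(\alpha,\alpha,3).$$
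There is also an edge $(\alpha,\beta,4)$ whenever $\alpha\in\{1\}\cup T_0^c$ and $\beta\in T_0$.

Every $m$-subset meets $\{1\}\cup T_0^c$. Hence the $m$-subsets form a reachability graph, in which the four successors of $T$ are $\tau_1(T)$, $\tau_2(T)$, $T$ and $T_0$.

For each $m$-subset $T$, define the gain $K_T$ by
$$q_{y,K_Tx}(t)=y\prod_{\beta\in T}(t-\beta/N).$$
Consider the positive definite forms
$$V_\alpha(x)=\frac{|z|^2}d+z_\alpha^2+r_\alpha^2+N\varepsilon^2\big(|r|^2+Ny^2\big).$$
Fix $\alpha\in T$ and $u=K_Tx$. We check each edge leaving $\alpha$.

- In modes $i=1,2$, the coordinates are permuted up to sign and $|y|$ does not increase. Hence $V_{\tau_i(\alpha)}(\hat f_i(x,u))\le V_\alpha(x)$.
- In mode 3, the new vector $r$ has $r_\alpha=0$ and all entries bounded by $|y|$. The new $y$ is zero, so $V_\alpha(\hat f_3(x,u))\le V_\alpha(x)$.
- In mode 4, we have $V_\beta(\hat f_4(x,u))=(1+N^2\varepsilon^2)\lambda(x)^2$ for $\beta\in T_0$. For $\alpha=1$, the Cauchy–Schwarz inequality gives $\lambda(x)^2\le(1+\varepsilon^2)V_1(x)$. For $\alpha\in T_0^c$, it gives
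$$\lambda(x)^2\le\Big(\frac{d-1}d+\frac1{d(d+1)}+\frac1N\Big)V_\alpha(x)=\Big(\frac d{d+1}+\frac1N\Big)V_\alpha(x)\le V_\alpha(x).$$

In every case,
$$V_\beta(f_i(x,K_Tx))\le\frac{1+\varepsilon^2}{1+N^2\varepsilon^2}\,V_\alpha(x).$$
The factor is smaller than one. Multiplying all the $V_\alpha$ by a large constant therefore yields (2).

**A state at which every available gain fails.** Let $\mathcal K$ consist of $\kappa<\binom Nm$ gains.

Each adjacent transposition is a product of at most $N+1$ factors $\tau_1,\tau_2$. Every permutation is therefore realized by a word of length at most $N^3/2$. For each $m$-subset $T$, fix such a word $w_T$ that sends $T_0$ to $T$.

The transposition $\tau_1$ preserves $T_0$. Thus, for $0\le j\le\kappa$, applying mode 1 exactly $j$ times and then $w_T$ sends $\bar x$, up to a power of $\rho$, to
$$x_{T,j}=(\mathbf 1_{T^c},\ y_{T,j},\ 0).$$
For fixed $T$, the numbers $y_{T,j}$ are distinct powers of $\theta$ with exponents at most $L$. They are at least $1/2$, so any two of them differ by at least $(1-\theta)/2=1/(4L)$.

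Say that $K$ *serves* $(T,j)$ if
$$\big|q_{y_{T,j},\,Kx_{T,j}}(\beta/N)\big|\le\eta\qquad\text{for all }\beta\in T.$$
Associate with $K$ the monic polynomial $p_K=q_{1,K(0,1,0)}$ of degree $m$. Suppose that $K$ serves both $(T,j)$ and $(T,j')$, with $j\ne j'$. The two polynomials in the definition differ by $(y_{T,j}-y_{T,j'})p_K$. Hence
$$|p_K(\beta/N)|\le8L\eta=N^{-N}\qquad\text{for all }\beta\in T. \tag{8}$$

For each $K$, at most one set $T$ satisfies (8). Otherwise the bound would hold at $m+1$ distinct points $t_0,\dots,t_m$ of the grid $\{1/N,\dots,1\}$. Lagrange's formula for the leading coefficient would then give
$$1=\sum_{a=0}^m\frac{p_K(t_a)}{\prod_{b\ne a}(t_a-t_b)}\le(m+1)N^{m-N}<1.$$

Since $\kappa<\binom Nm$, some $T$ satisfies (8) for no gain in $\mathcal K$. For this $T$, each gain serves at most one of the $\kappa+1$ pairs $(T,j)$. Some pair $(T,j)$ is therefore served by no gain.

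**Divergence.** Starting from $\bar x$, the adversary proceeds as follows. By homogeneity, we omit the powers of $\rho$.

1. It reaches $x_{T,j}$ using modes 1 and 2.
2. It plays mode 3. Whichever gain is selected, some $\beta\in T$ now has $|r_\beta|>\eta$.
3. Using modes 1 and 2, it applies a permutation that sends $T$ to $T_0$ and $\beta$ to $1$.
4. If $r_1<0$, it plays mode 1 once more. Now $z=\mathbf 1_{T_0^c}$ and $r_1>\eta$.
5. It plays mode 4, which gives the state $(1+\varepsilon r_1)\bar x$.

This takes at most $\kappa+N^3+3\le L$ steps. Restoring the damping, the state $\bar x$ has been multiplied by at least
$$\rho^L(1+\varepsilon\eta)\ge(1-LN^2\varepsilon^2)(1+\varepsilon\eta)=\Big(1-\frac{\varepsilon\eta}2\Big)(1+\varepsilon\eta)>1.$$
Repeating the procedure gives an unbounded trajectory. ∎

**Corollary 1.** *Let $N\ge3$, and take $m=\lfloor N/2\rfloor$ in Theorem 4(ii). For this system, every certificate of the form (3) with linear local policies uses a reachability graph with at least $\binom N{\lfloor N/2\rfloor}$ nodes. This holds for every underlying graph and every template. In particular, the complete-graph method of [1, Section 5.2] needs at least that many nodes.*

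*Proof.* The policy in (3) has finite cost, so its trajectories are bounded. It uses at most one gain for each node of the reachability graph. In the complete-graph method, these nodes are the singletons. ∎

## 7 Conclusion

We determined how far three aspects of the framework of [1] can be improved. Its min–max formula is optimal for nonlinear systems, while a randomized game gives the optimal formula for LQ systems with unrestricted templates. Reachability graphs characterize soundness when there are at least $2^N-1$ inputs. Their worst-case size, and the worst-case number of gains, is exactly $\binom N{\lfloor N/2\rfloor}$ for $N\ge3$.

Several questions remain open. When each $V_\alpha$ is a single quadratic form, $\Psi$ is still a valid bound, but we have not shown that it is the best one. The least number of inputs for which the converse holds lies between $\binom N{\lfloor N/2\rfloor}-1$ and $2^N-1$, and we have no characterization of soundness below that threshold. Finally, our linear counterexamples use mode-dependent input matrices, and the system of Theorem 4 has an exponentially small stability margin. The lower bounds do not cover a common input matrix, and Theorem 4 does not cover a fixed margin.

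## A Proof of Theorem 3

The two properties in the statement are equivalent by Theorem 2 and (3). The families $\mathcal L_t$ can be computed in exponential time, so Lemma 1 gives membership in EXPTIME.

For hardness, we use the game $G_6$ of Stockmeyer and Chandra [13]. A position consists of a CNF formula on disjoint sets of variables $X$ and $Y$, an assignment, and the player to move. The players alternate. Player I changes at most one variable of $X$, and Player II changes at most one variable of $Y$. Player I wins if the formula ever becomes true. Deciding whether Player I can force a win is EXPTIME-complete.

**A token game.** A *token* is either $\star$ or a pair consisting of a literal and a player. A position is represented by its true literals, each paired with the player to move. Let $Z_0$ represent the initial position.

A move either passes or sets a variable to a value. Setting a variable sends both of its literals to the newly true one, and fixes the other literals.

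In each round, the controller first announces a clause and a move of Player II. The adversary then announces either a move of Player I or a challenge of a literal. The token $\star$ always remains. The other tokens evolve as follows.

- If there is no challenge, each token is updated by the announced move of the player whose turn it is, and the turn changes.
- If the challenged literal belongs to the announced clause, a token carrying its negation becomes $\star$. The other tokens disappear.
- If the challenged literal does not belong to the clause, every token becomes $\star$.

Until the first challenge, the token set represents the current position. The adversary can empty it exactly when the announced clause is true. The controller can therefore keep the set nonempty forever if and only if Player I cannot force a win.

**Two modes and two local policies.** Encode the controller's announcements surjectively by bit strings of length $p$, with $p$ logarithmic in their number. Number the adversary's announcements from $1$ to $q$.

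The nodes are the tuples $(z,\omega,l,a)$, where $z$ is a token, $0\le l\le p+q+1$, $\omega\in\{0,1\}^{\min(l,p)}$ and $a\in\{0,1\}$. There are polynomially many. Let $\mathcal A=\{A_0,A_1\}$, where $A_a$ consists of the nodes with last entry $a$. Let $T_0$ consist of the nodes with $z\in Z_0$ and $l=0$.

The edges are as follows. In each case, the last entry of the target takes both values.

- Mode 1 keeps $z$, appends $a$ to $\omega$ if $l<p$, and replaces $l$ by $\min(l+1,p+q+1)$.
- If $l=p+j$ with $j\in\langle q\rangle$, mode 2 updates $z$ according to the announcements $\omega$ and $j$. It also resets $\omega$ to the empty string and $l$ to zero. There is no edge if the token disappears.
- For every other value of $l$, mode 2 leads to all nodes of $T_0$.

Starting from $T_0$, the mode word $1^{p+j}2$ simulates one round of the token game. The controller spells its announcement during the first $p$ steps, and the adversary may choose $j$ afterwards. Any other use of mode 2 restarts the game, and mode 1 never removes a token. Hence $T_0$ is winning exactly when the controller wins the token game.

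Finally, $\mathcal S$ contains $T_0$, and the word $22$ sends $\mathcal S$ into a subset of $T_0$ whatever the controller does. Thus $\mathcal S$ is winning if and only if $T_0$ is. By Lemma 1, the scheme supports a reachability graph if and only if Player I cannot force a win. Since EXPTIME is closed under complement, this proves hardness. ∎
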